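# Universal computation in dense associative memory networks with random messages and synchronous updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-step recall in dense associative memory (DAM) networks with $N$ neurons, $M$ uniformly random messages, a power energy of fixed degree $n$, and synchronous updates. For $n=2$ every orbit ends in a fixed point or a two-cycle. We prove that for $n\ge3$ the update rule is computationally universal. Let $R=\min(N^{n-1}/M,\ M/N^{n-2})\ge(\ln N)^C$. With high probability the network simulates every Boolean network of fan-in two and size $\lfloor R^c\rfloor$, using two updates per step. Here $c,C>0$ depend only on $n$. No weight is designed: the program is carried by a specially chosen probe at distance about $N/4$ from a message. For $M=\lfloor N^a\rfloor$ with $n-2<a<n-1$, this gives cycles and convergence times of length $2^{N^{\Omega(1)}}$. For $n\ge4$ and $N^{n-3-c}\le M\le N^{n-3}/\ln^2N$, we construct a simulation in which the message is retrieved exactly when the computation halts. Unless the polynomial hierarchy collapses, no polynomial-time algorithm decides convergence (for rational $a$), or retrieval (at the top of the second range), on all probes for three quarters of the message sets. The results concern worst-case probes.

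**Keywords:** Hopfield network, DAM networks, Multi-step retrieval, Limit cycles, Universality

## 1. Introduction

A Hopfield network [1] stores messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ in symmetric pairwise weights. It recalls one of them by iterating a threshold rule from a probe. The DAM networks of Krotov and Hopfield [2] replace the quadratic energy by an energy $H$ of degree $n$. This raises the number of random messages that can be kept stable from order $N/\ln N$ to order $N^{n-1}/\ln N$ [2–4].

Bao, Zhang and Mao [5] studied recall from noisy probes in these networks. They define an update $T$ of all neurons at once and analyse one application of it. They also introduce a $k$-step capacity, whose theory they leave open. Their picture of multi-step recall is a descent: they state that $H(T(\sigma))\le H(\sigma)$, and their simulations always settled in fewer than ten steps.

Their argument for this inequality changes only one neuron at a time. For $n=2$ little is lost, because synchronous updating with symmetric weights always reaches a fixed point or a two-cycle [6]. With Hebbian weights it does so in polynomially many steps [7]. One might expect a similar statement for $n\ge3$, at least for random messages below capacity.

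In this paper we show that no such statement holds. Let $n\ge3$, and let the load lie between $N^{n-2}$ and $N^{n-1}$, with a polylogarithmic margin at each end. Then a typical DAM network is a programmable computer under $T$ (Theorem 1). For $n\ge4$ and loads slightly below $N^{n-3}$, the outcome of the computation decides whether a stored message is retrieved (Theorem 2). In that range a probe can be recalled correctly, but only after $2^{N^{\Omega(1)}}$ steps.

The difficulty is that every weight is fixed by the random messages. Our starting observation is that the couplings felt by a small group of neurons depend on the state of all the others. We find a state of the others that sustains itself and gives the group the couplings we want.

Two probabilistic lemmas are proved in the Appendix.

## 2. Dense associative memory and simulation definition

### 2.1. DAM networks

Fix $n\ge3$. The bits $\xi_i^\mu$ are independent uniform signs. The energy and the update rule of [5] are

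$$H(\sigma)=-\sum_{\mu=1}^M(\xi^\mu\cdot\sigma)^n,\qquad T_i(\sigma)=\operatorname{sign}h_i(\sigma),\qquad h_i(\sigma)=\sum_{\mu=1}^M\xi_i^\mu\, g\Big(\sum_{j\ne i}\xi_j^\mu\sigma_j\Big),\tag{1}$$

where $g(t)=\frac12[(t+1)^n-(t-1)^n]$ and $T=(T_1,\dots,T_N)$. No field $h_i$ vanishes on the orbits we construct. "W.h.p." means with probability tending to one as $N\to\infty$.

For a set $A$ of neurons write $x_A=\prod_{i\in A}x_i$. The next lemma describes the rule as seen from a subset of the neurons.

**Lemma 1.** *Let $G$ be a set of $L\ge n$ neurons in state $x$. Let the other neurons be in state $\tau$, and put $m_\mu=\sum_{j\notin G}\xi_j^\mu\tau_j$. Then*

$$-H=\sum_{A\subseteq G,\ |A|\le n}V_A\,x_A,\qquad V_A=\sum_\mu\xi_A^\mu f_{|A|}(m_\mu),\qquad f_r(m)=\frac{n!}{(n-r)!}\,\mathbb E(m+\zeta_r)^{n-r},\tag{2}$$

*where $\zeta_r$ is a symmetric random variable with $|\zeta_r|\le L$. For $i\in G$, the field $h_i$ is the partial derivative $\partial_i$ of this multilinear polynomial.*

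*Proof.* Expand $(m+\sum_{i\in G}y_i)^n$ in the monomials $y_A$, where $y_i=\xi_i^\mu x_i$. For a uniform sign $y$ and a uniform $U\in[-1,1]$, we have $\mathbb E[yF(t+y)]=\mathbb EF'(t+U)$. Apply this once for each element of $A$. The last assertion follows from (1). ∎

### 2.2. Definition of simulation

A *Boolean network of size $s$* is a map $\varphi:\{\pm1\}^s\to\{\pm1\}^s$ in which each output depends on at most two inputs. We read $+1$ as true, and call $z$ *halted* if $z_1=+1$. An *embedding* is an injective map $\iota:\{\pm1\}^s\to\{\pm1\}^N$ each of whose coordinates is constant or of the form $\pm z_i$.

We say that $T$ *simulates $\varphi$ through $\iota$* if the following conditions hold.

1. If $z$ is not halted, then $T(\iota(z))\ne\iota(z)$ and $T^2(\iota(z))=\iota(\varphi(z))$.
2. If $z$ is halted, then $T^2(\iota(z))$ is a fixed point of $T$.

The simulation *retrieves* $\xi^1$ if this fixed point is always $\xi^1$. Thus the $T$-orbit of $\iota(z)$ reaches a fixed point if and only if the $\varphi$-orbit of $z$ halts.

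## 3. Universality Theorems and Proof

**Theorem 1.** *For every $n\ge3$ there are $c,C>0$ with the following property. Suppose that*

$$R:=\min\Big(\frac{N^{n-1}}M,\ \frac M{N^{n-2}}\Big)\ge(\ln N)^C .$$

*Then w.h.p. $T$ simulates every Boolean network of size $s=\lfloor R^c\rfloor$. All probes $\iota(z)$ lie at Hamming distance $(\frac14+o(1))N$ from $\xi^1$. Moreover, $H(T(\iota(z)))>H(\iota(z))$ whenever $z$ is not halted.*

**Theorem 2.** *For every $n\ge4$ there is $c>0$ with the following property. Suppose that*

$$N^{n-3-c}\le M\le N^{n-3}/\ln^2N .$$

*Then w.h.p. $T$ simulates every Boolean network of size $s=\lfloor N^c\rfloor$, and each simulation retrieves $\xi^1$. All probes $\iota(z)$ lie at Hamming distance $(\frac14+o(1))N$ from $\xi^1$.*

In both theorems one message set serves all Boolean networks at once.

The proofs divide a state into a small group $G$ and a background. Lemma 2 shows that a given background produces prescribed couplings on $G$ with a probability that is small but controlled. Lemma 3 shows that a nearly orthogonal family of backgrounds contains one that does so. Lemma 4 supplies the circuit to be installed on $G$.

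### 3.1. Notation

In the case of Theorem 2, put $R=\sqrt N$. In both cases we will have

$$R\le\sqrt N,\qquad R\le M\le N^{n-1}/R,\qquad \ln N\le L\le R^\gamma .$$

The symbol $L^{O(1)}$ denotes a power of $L$ with a constant exponent. Only finitely many such powers occur, and no exponent depends on $\gamma$. We fix $\gamma=\gamma(n)>0$ last, so small that each of these powers is $o(R^{1/n})$. Put

$$S_r=\sqrt{MN^{n-r}},\qquad S=S_1 .$$

Multiplying all messages and states coordinatewise by $\xi^1$, we may assume $\xi^1=(1,\dots,1)$. Condition on $\xi^2$. Let $E$ be the set where $\xi^2=+1$. Let $G$ consist of the first $L$ neurons where $\xi^2=-1$, and let $D$ be the remaining neurons. W.h.p. $|E|$ and $|D|$ are $N/2+O(\sqrt N\ln N)$, and we assume this.

We write $(x,\sigma)$ for the state that equals $x$ on $G$, $\sigma$ on $D$, and $+1$ on $E$. We write $V_A(\sigma)$ for its couplings (2). Then

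$$m_\mu=a_\mu+b_\mu(\sigma),\qquad a_\mu=\sum_{j\in E}\xi_j^\mu,\qquad b_\mu(\sigma)=\sum_{j\in D}\xi_j^\mu\sigma_j .$$

A fixed set $\Phi\subseteq\{3,\dots,M\}$ with $|\Phi|\ge M/2$ indexes the *free* messages. The superscript "fr" denotes their contribution to a coupling or a field. We use two $\sigma$-fields:

- $\mathcal F_0$ is generated by the non-free messages and by all bits on $G$.
- $\mathcal F$ is generated by $\mathcal F_0$, the bits on $E$, and the parities $\xi^\mu_D$ of the free messages.

Given $\mathcal F$, the variables $b_\mu(\sigma)$, $\mu\in\Phi$, are independent. Each is a sum of $|D|$ signs conditioned on its residue modulo 4. This residue is determined by $\xi_D^\mu\sigma_D$, and the conditioning event has probability $1/2$.

Stirling's formula gives, for a sum of $k\asymp N$ uniform signs and $|u|\le L^{O(1)}\sqrt N$ with $u\equiv k\pmod 2$,

$$\mathbb P(\text{sum}=u)=\sqrt{\frac2{\pi k}}\;e^{-u^2/2k}\,\big(1+O(L^{O(1)}/N)\big).\tag{3}$$

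### 3.2. Tuning the couplings

Let $\mathcal I$ consist of the pairs $(A,+1)$ with $1\le|A|\le n-1$ and the pairs $(A,-1)$ with $1\le|A|\le n-2$, where $A\subseteq G$.

**Lemma 2.** *There is $\kappa=L^{O(1)}$ with the following property. Fix a constant $a$ and a set $\Phi'\subseteq\Phi$ with $|\Phi'|\ge M/4$, and let $V'_A$ be the contribution of $\Phi'$ to $V_A$. W.h.p., for every $\sigma$ and all targets with $|v_{A,e}|\le L^aS_{|A|}$,*

$$\mathbb P\Big(|V'_A(e\sigma)-v_{A,e}|\le\kappa N^{(n-|A|)/2}\ \text{ for all }(A,e)\in\mathcal I\ \Big|\ \mathcal F\Big)\ge\exp(-L^{O(1)}).$$

*The last exponent depends only on $n$ and $a$, and $\kappa$ does not depend on $a$.*

*Proof.* Condition on $|a_\mu|,|b_\mu(\sigma)|\le\sqrt N\ln N$ for all $\mu\in\Phi'$. The first condition holds w.h.p., and the second has probability $1-o(1)$ given $\mathcal F$. The messages remain independent. The vectors

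$$Y_\mu=\Big(N^{-(n-|A|)/2}\,\xi_A^\mu\,f_{|A|}\big(a_\mu+e\,b_\mu(\sigma)\big)\Big)_{(A,e)\in\mathcal I}$$

have dimension and length $L^{O(1)}$. Their means and covariances given $\mathcal F$ depend on $\sigma$ only through the sign $\sigma_D$. There are therefore only two cases to consider.

Average these conditional moments over the bits on $G$. The mean becomes zero, and the covariance becomes block diagonal, with one block for each $A$. Now average over $a_\mu$, and put $k=n-|A|$. By (2) and (3), the block converges to a positive multiple of

$$\mathbb E_\alpha\operatorname{Cov}_\beta\big((\alpha+\beta)^k,(\alpha-\beta)^k\big)\quad(k\ge2),\qquad \operatorname{Var}\beta\quad(k=1).$$

Here $\alpha,\beta$ are independent $N(0,\frac12)$ variables, and Cov denotes the $2\times2$ covariance matrix. These limits are positive definite. Indeed, for $k\ge2$ no nontrivial combination of the two powers is independent of $\beta$, as the coefficients of $\beta^k$ and $\alpha\beta^{k-1}$ show.

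Split $\Phi'$ into blocks with sizes between $B_0$ and $2B_0$, where $B_0$ is a sufficiently large power of $L$. Apply Hoeffding's inequality entrywise and take a union bound, using $L\ge\ln N$. W.h.p. the sum of $Y_\mu$ over each block has conditional covariance at least $I$, and

$$\Big|\sum_{\mu\in\Phi'}\mathbb E[Y_\mu\mid\mathcal F]\Big|\le L^{O(1)}\sqrt M .$$

The centred block sums have length at most some $\kappa_0=L^{O(1)}$, and there are at least $M/(8B_0)$ of them. The normalized, centred target has length at most $L^{O(1)}\sqrt M$. Lemma A of the Appendix now gives the result with $\kappa=24\kappa_0^5$. ∎

### 3.3. Selecting a background

**Lemma 3.** *Let $L\le\Lambda=L^{O(1)}$, and let $\nu$ be an $\mathcal F_0$-measurable probability measure on $\{\pm1\}^D$. For each $\sigma$, let $\mathcal A_\sigma$ be an event determined by $\mathcal F$ and $(b_\mu(\sigma))_{\mu\in\Phi}$. Suppose that w.h.p.:*

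*(i) two independent samples from $\nu$ satisfy $|\sigma\cdot\sigma'|\le3\Lambda^{-4}|D|$, except with probability $e^{-2\Lambda}$;*

*(ii) $p_\sigma:=\mathbb P(\mathcal A_\sigma\mid\mathcal F)\ge e^{-\Lambda}$ on the support of $\nu$.*

*Then w.h.p. there is $\sigma$ in the support for which $\mathcal A_\sigma$ holds and, for all $x$ and $e=\pm1$,*

$$|h_j^{\rm fr}(x,e\sigma)|\le S(\ln N)^{2/3}\quad(j\in D),\qquad |h_j^{\rm fr}(x,e\sigma)|\le\frac{N^{n-1}}{\ln N}\quad(j\in E).\tag{4}$$

*Proof.* **Step 1: two backgrounds.** Let $\sigma,\sigma'$ satisfy the bound in (i). For one free message, write $b=b_\mu(\sigma)=U+U'$ and $b'=b_\mu(\sigma')=U-U'$. Here $U$ and $U'$ sum over the sets where $\sigma$ and $\sigma'$ agree and disagree. Both sets have size $\frac12|D|(1+O(\Lambda^{-4}))$.

Given $\mathcal F$, every pair $(b,b')$ from the two allowed residue classes corresponds to values $U,U'$ of the correct parities. Its probability is twice the unconditional probability of those values. Since $U^2+U'^2=(b^2+b'^2)/2$, formula (3) shows that this probability is

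$$\frac8{\pi|D|}\,e^{-(b^2+b'^2)/2|D|}\,\big(1+O(\Lambda^{-2})\big)$$

on the box $|b|,|b'|\le\Lambda\sqrt N$.

Consequently, the law conditioned on the box has density $1+O(\Lambda^{-2})$ relative to the product of its marginals. Conditioning every message on the box changes probabilities by at most $8Me^{-\Lambda^2/2}=o(e^{-2\Lambda})$. Lemma B of the Appendix and (ii) give

$$\mathbb P(\mathcal A_\sigma\cap\mathcal A_{\sigma'}\mid\mathcal F)\le(1+o(1))(p_\sigma p_{\sigma'})^{1-O(\Lambda^{-2})}=(1+o(1))\,p_\sigma p_{\sigma'}.\tag{5}$$

**Step 2: the crosstalk.** Fix $\sigma$ and $e$, and put $\tau=e\sigma$ and $t_\mu=a_\mu+b_\mu(\tau)$. We also allow $x=0$ in formula (1). For $j\in D$ put $\epsilon_\mu=\tau_j\xi_j^\mu$. Then

$$\tau_jh_j^{\rm fr}(0,\tau)=\sum_{\mu\in\Phi}\epsilon_\mu g(t_\mu-\epsilon_\mu)=\sum_{\mu\in\Phi}\big[\epsilon_\mu g_+(t_\mu)-g_-(t_\mu)\big],\tag{6}$$

where $g_\pm(t)=\frac12[g(t+1)\pm g(t-1)]$. Let $C_0$ be a large constant. Let $\mathcal X_\sigma$ be the event that one of the following occurs for some $e$ and $x$:

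- (a) $|h_j^{\rm fr}(x,\tau)-h_j^{\rm fr}(0,\tau)|>S$ for some $j\in D$;
- (b) $|h_j^{\rm fr}(x,\tau)|>N^{n-1}/\ln N$ for some $j\in E$;
- (c) $\sum_{\mu\in\Phi}g_+(t_\mu)^2>C_0S^2$;
- (d) $\big|\sum_{\mu\in\Phi}[\,b_\mu(\tau)g_+(t_\mu)/|D|-g_-(t_\mu)\,]\big|>S$.

Given $\mathcal F_0$, each expression is a sum of independent terms. The terms in (a) and (b) are centred. So are those in (d), since they are conditional means of the centred terms in (6). The terms in (c) have mean $O(N^{n-1})$.

Replace a term by zero when $|a_\mu|$ or $|b_\mu|$ exceeds $\Lambda\sqrt N$. This changes the sums with probability at most $4Me^{-\Lambda^2/2}$, and changes their means by $o(1)$. Up to factors $L^{O(1)}$, the terms are now bounded by $N^{(n-2)/2}$ in (a) and (d), by $N^{(n-1)/2}$ in (b), and by $N^{n-1}$ in (c). Hoeffding's inequality bounds each deviation probability by $2\exp(-R/L^{O(1)})$. A union bound over $e,j,x$ gives

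$$\mathbb P(\mathcal X_\sigma\mid\mathcal F_0)\le e^{-2\Lambda}.$$

Next condition on $\mathcal F$ and on all $b_\mu(\sigma)$. This determines $\mathcal A_\sigma$, (c) and (d). The $\epsilon_\mu$ are now independent with means $b_\mu(\tau)/|D|$. If neither (c) nor (d) occurs, Hoeffding's inequality bounds (6) in absolute value by $S+\frac12S(\ln N)^{2/3}$, except with probability $o(1/N)$. Hence

$$\mathbb P(\mathcal A_\sigma\text{ holds and (4) fails}\mid\mathcal F)\le o(1)\,p_\sigma+\mathbb P(\mathcal X_\sigma\mid\mathcal F).\tag{7}$$

**Step 3: the second moment.** Let $Z=\int\mathbf 1_{\mathcal A_\sigma}p_\sigma^{-1}\,d\nu$. Then $\mathbb E[Z\mid\mathcal F]=1$. By (i), (ii) and (5),

$$\mathbb E[Z^2\mid\mathcal F]\le1+o(1)+e^{-2\Lambda}e^{\Lambda}.$$

So $Z\to1$ in probability. By (7), the part of $Z$ coming from backgrounds that violate (4) has conditional mean at most

$$o(1)+e^\Lambda\int\mathbb P(\mathcal X_\sigma\mid\mathcal F)\,d\nu.$$

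The last term has expectation at most $e^{-\Lambda}$. Thus this part of $Z$ tends to zero in probability, and the lemma follows. ∎

### 3.4. A two-phase circuit

**Lemma 4.** *Let $s\ge2$ and $\ell\ge7s^3$. There are a set $X=X_+\sqcup X_-$ of $\ell$ sites and integer multilinear quadratic polynomials $q^+,q^-$ with the following properties.*

1. *Quadratic terms join $X_+$ to $X_-$ and have coefficients in $\{0,\pm1\}$. Linear coefficients have absolute value at most $\ell$.*
2. *Every $\partial_iq^e$ is nonzero on $\{\pm1\}^X$. The map $U^e=\operatorname{sign}\nabla q^e$ sets all of $X_e$ to $-1$.*
3. *For every Boolean network $\varphi$ of size $s$ there is a sign vector $p$ such that $U^-U^+[z]=[\varphi(z)]$ for all $z$. Here $[z]$ equals $(z,p)$ on $X_+$ and $-1$ on $X_-$.*

*Proof.* The set $X_+$ holds $z_1,\dots,z_s$ and a bit $p_{i,\alpha}$ for every $i\le s$ and every conjunction $\alpha$ of two literals on distinct variables. There are at most $2s^3$ such bits. For each of them, $X_-$ has one site computing $p_{i,\alpha}\wedge\alpha(z)$ and one site copying $p_{i,\alpha}$.

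In the second phase, $z_i$ becomes the disjunction over $\alpha$ of the sites of the first kind, and $p_{i,\alpha}$ is copied back. A suitable $p$ therefore produces any $\varphi$.

A conjunction of $r$ literals is the sign of their sum minus $r-1$. A disjunction is the sign of their sum plus $r-1$. These affine forms never vanish. Let $\lambda_i(x)$ be the form belonging to site $i$. Put unused sites in $X_-$, with $\lambda_i=-1$. Then

$$q^e=\sum_{i\in X_{-e}}x_i\lambda_i(x)-\ell\sum_{i\in X_e}x_i$$

has the stated properties. ∎

We call the site holding $z_1$ site 1.

### 3.5. Proof of Theorem 1

We first show that the couplings of order below $n$ can be prescribed while the background stays fixed.

**Lemma 5.** *Assume the load condition of Theorem 1. Let $P=\sum P_Ax_A$ be a multilinear polynomial on $G$ of degree at most $n-1$, with coefficients at most $L^{O(1)}$ in absolute value. It may depend on the bits of the messages on $G$. W.h.p. there is $\sigma$ with $|\sum_j\sigma_j|\le\sqrt N\ln N$ such that:*

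*(i) for every $x$, the update of $(x,\sigma)$ changes no neuron outside $G$;*

*(ii) $|V_A(\sigma)/\sqrt M-P_A|\le L^{-n}$ for $1\le|A|\le n-1$.*

*Proof.* **Step 1: balanced mixtures.** Let $d$ be the number of subsets of $G$ of size at most $n-1$, including the empty set. Let $\chi_\mu=(\xi_A^\mu)_A\in\{\pm1\}^d$, and let $\chi'_\mu$ omit the empty coordinate.

A *batch* is a set of $B=d^8$ messages with indices at least 3. By Hoeffding's inequality, w.h.p. every batch in a fixed partition satisfies

$$\|\Gamma-I\|\le d^{-2},\qquad\text{where }\Gamma=B^{-1}\sum_\mu\chi_\mu\chi_\mu^{\mathsf T}.\tag{8}$$

In such a batch, every unit vector $w$ satisfies $\langle\chi'_\mu,w\rangle\le-1/d$ for some $\mu$. To see this, put $t_\mu=\langle\chi'_\mu,w\rangle$. By (8), the average of $t_\mu$ is at most $d^{-2}$ in absolute value, and the average of $t_\mu^2$ is at least $1-d^{-2}$. If all $t_\mu>-1/d$, averaging the inequality $(t_\mu+1/d)(\sqrt d-t_\mu)\ge0$ gives a contradiction.

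Let $K$ be an odd integer nearest to $(N^{n-1}/(ML^2))^{1/(n-1)}$. Let $\bar m$ be $|D|/K$ times the mean absolute value of a sum of $K$ uniform signs. Then

$$\tfrac12(R/L^2)^{1/(n-1)}\le K\le\sqrt{N/R},\qquad\bar m\asymp N/\sqrt K,\qquad\bar m^{n-1}\asymp LS.\tag{9}$$

Let $J=\Lambda^4$, where $\Lambda=L^{O(1)}$ will be fixed in Step 3. Reserve a *pool* of $KJ$ batches, arranged in $K$ rows of $J$. All other messages with $\mu\ge3$ are free.

For $\omega\in\{1,\dots,J\}^K$, choose successively one *active* message $\mu_k$ from batch $\omega_k$ of row $k$. With $w_k=\sum_{l\le k}\chi'_{\mu_l}$, choose it so that $\langle\chi'_{\mu_k},w_{k-1}\rangle\le-|w_{k-1}|/d$. Then

$$|w_k|^2\le|w_{k-1}|^2-2|w_{k-1}|/d+d .$$

The norm cannot increase once it is at least $d^2/2$, so $|w_K|\le d^2$. These choices use only the bits on $G$. Let $\sigma^\omega$ be the coordinatewise majority of the active messages on $D$.

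**Step 2: the non-free messages.** Condition on the bits on $G$, and fix $\omega$ and $\sigma=\sigma^\omega$. We call $\omega$ *regular* if it satisfies estimates (10)–(12) below. They hold with probability $1-o(1)$, uniformly in $\omega$.

First, Hoeffding's inequality gives

$$\Big|\sum_j\sigma_j\Big|\le\sqrt N\ln N,\qquad|m_\mu-\bar m\,\mathbf 1_{\{\mu\text{ active}\}}|\le\sqrt N\ln N\quad\text{for all }\mu\text{ in the pool}.\tag{10}$$

Second, for each nonempty $A$ with $|A|\le n-1$,

$$\Big|\sum_{\mu\text{ active}}\xi_A^\mu(m_\mu-\bar m)\Big|\le d\sqrt{NK}.\tag{11}$$

Indeed, this is a sum over the neurons outside $G$ of independent centred terms, each of variance at most $K$. Chebyshev's inequality and a union bound give failure probability at most $1/d$.

Third, let $t_{\mu,j}(x)$ be the overlap of $\xi^\mu$ with $(x,\sigma)$ when neuron $j\notin G$ is omitted. It does not depend on the bits at $j$. By (10), it is within $2\sqrt N\ln N$ of $\bar m$ for active $\mu$. Apply Hoeffding's inequality to the bits at $j$, at $L$ standard deviations. The failure probability $2e^{-L^2/2}$ allows a union bound over $j$ and $x$, and gives

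$$\sum_{\mu\text{ active}}\xi_j^\mu g(t_{\mu,j}(x))=\begin{cases}g(\bar m)\sum_{\mu\text{ active}}\xi_j^\mu+O\big(L\sqrt K\,\bar m^{n-2}\sqrt N\ln N\big),&j\in D,\\[2pt] O\big(L\sqrt K\,\bar m^{n-1}\big),&j\in E.\end{cases}\tag{12}$$

By (9), the two $O$-terms are $o(\bar m^{n-1})$ and $o(N^{n-1})$, respectively.

Now let $\omega$ be regular, and let $1\le r=|A|\le n-1$. We bound three contributions.

- *Messages 1 and 2.* Their overlaps are $|E|\pm\sum_j\sigma_j$. They contribute a positive field of order $N^{n-1}$ on $E$. To the fields on $D$, and to $V_A$ for $r=1$, they contribute $O(N^{n-3/2}\ln N)=o(S)$. For $r\ge2$ they contribute $O(N^{n-r})=o(S_r)$. Here we use $M\ge RN^{n-2}$.
- *Inactive pool messages.* Their number is at most $KJB\le L^{O(1)}\sqrt{N/R}$, while $M\ge N$. By (10), they contribute $o(S)$ to each field and $o(S_r)$ to $V_A$.
- *Active messages.* Expand $f_r$ about $\bar m$. The constant, linear and remainder terms contribute to $V_A$ at most
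$$O\big(d^2\bar m^{n-r}+d\sqrt{NK}\,\bar m^{n-r-1}+KN\ln^2N\,\bar m^{n-r-2}\big)=O(d^2\bar m^{n-r})=O(d^2LS_r).$$

Since $K$ is odd, $\sigma_j\sum_{\mu\text{ active}}\xi_j^\mu\ge1$ on $D$. The non-free messages therefore support the background with a margin of at least a constant times $LS$ on $D$, and a constant times $N^{n-1}$ on $E$. As $L\ge\ln N$, it follows that (4) implies (i). Also, their total contribution to $V_A$ is $O(d^2LS_r)$, a bound independent of $J$.

**Step 3: the probability of (ii).** Let $\mathcal A_\sigma$ be the event (ii), and let $\omega$ be regular. Set aside one free batch, and apply Lemma 2 to the other free messages. For $e=+1$, take as target $\sqrt MP_A$ minus the non-free contribution. For $e=-1$, take the target zero.

With conditional probability $\exp(-L^{O(1)})$, every coupling is then within $\kappa N^{(n-|A|)/2}$ of the desired value. Let $\rho_i$ be the amount still missing from $V_{\{i\}}$. We correct it with the last batch.

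Put $t_0=4\kappa LN^{(n-1)/2}$. Define $y\in\mathbb R^d$ by $y_\varnothing=t_0$ and $y_{\{i\}}=\rho_i/B$, with all other entries zero. For $\mu$ in the last batch, let $t_\mu=\chi_\mu^{\mathsf T}\Gamma^{-1}y$. Then $\sum_\mu t_\mu\chi_\mu=By$, so

$$\sum_\mu\xi_i^\mu t_\mu=\rho_i .$$

By (8),

$$|t_\mu-t_0|\le t_0/4+\sqrt d\cdot2d^{-2}\cdot2t_0\le t_0/2 .$$

Hence $f_1(m)=t_\mu$ has a solution $m\in[0,L^{O(1)}\sqrt N]$. W.h.p. all $|a_\mu|\le\sqrt N\ln N$. By (3), all overlaps $m_\mu$ of the last batch then lie within 2 of these solutions with conditional probability $\exp(-L^{O(1)})$.

On this event every coupling, of order one or higher, is in error by at most

$$L^{O(1)}N^{(n-2)/2}\le L^{O(1)}\sqrt{M/R}\le L^{-n}\sqrt M .$$

Thus $p_\sigma\ge e^{-\Lambda}$ for some $\Lambda=L^{O(1)}$ with $\Lambda\ge L$. Its exponent does not depend on $J$, so the choice $J=\Lambda^4$ is legitimate.

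**Step 4: near orthogonality.** For independent uniform $\omega,\omega'$, the number $k$ of shared active messages is dominated by a $\mathrm{Bin}(K,1/J)$ variable. So $k\le2K/J$, except with probability $e^{-K/3J}$.

Two majorities of $K$ signs with $k$ shared inputs have correlation in $[0,k/K]$. Indeed, the correlation is the Fourier weight of majority on subsets of those $k$ inputs, and majority is symmetric with mean zero. Hoeffding's inequality over $D$ then gives $|\sigma^\omega\cdot\sigma^{\omega'}|\le3|D|/J$, except with total probability at most $e^{-4\Lambda}$.

By Markov's inequality, w.h.p. the fraction of exceptional pairs is at most $e^{-3\Lambda}$, and at least half of all $\omega$ are regular. Let $\nu$ be the law of $\sigma^\omega$ for a uniform regular $\omega$. Lemma 3 applies and completes the proof. ∎

*Proof of Theorem 1.* Take $L=\lfloor R^\gamma\rfloor$, $\ell=\lfloor L^{1/20}\rfloor$ and $c=\gamma/70$. Take $C$ so large that $\ell\ge\ln N$. Then $7s^3\le\ell$ for large $N$.

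Divide $G$ into the set $X$ of Lemma 4, two clock neurons with values $\eta_1,\eta_2$, and a set $Y$ of $k=L-\ell-2$ neurons with values $y_l$. A sign vector $u\in\{\pm1\}^Y$ will be chosen below. A state is *in phase $e$* if

$$(\eta_1,\eta_2,y)=e\,(1,-1,u).$$

The couplings of order $n$ do not depend on the background. They form the polynomial

$$\Theta=\frac{n!}{\sqrt M}\sum_{|A|=n}\Big(\sum_\mu\xi_A^\mu\Big)x_A,$$

whose coefficients are w.h.p. at most $n!\ln N$ in absolute value. Write $q^+-q^-=W+W_1$, where $W$ is homogeneous quadratic and $W_1$ is linear.

*Claim.* W.h.p. there are $u$, a number $\lambda\in[4,L^{n+1}]$, and a polynomial $P_0$ of degree at most $n-1$, all determined by the bits on $G$, such that

$$|\partial_i(P_0+\Theta)-e\lambda\,\partial_iW|\le\lambda/2\qquad\text{for }i\in X\text{ and all states in phase }e.\tag{13}$$

The sum of the absolute coefficients of $P_0$ is at most $L^{n+3}$.

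For $n\ge4$, take $u=(1,\dots,1)$, $\lambda=L^{n+1}$ and $P_0=\lambda\eta_1W$.

For $n=3$ we cannot prescribe cubic terms, so we extract them from $\Theta$. For pairs $A\subseteq X$ and $l\in Y$, put $Q_{A,l}=M^{-1/2}\sum_\mu\xi_A^\mu\xi_l^\mu$. Messages 1 and 2 cancel in this sum, and $|Q_{A,l}|\le\ln N\le\ell$.

We have $\mathbb E\,QQ^{\mathsf T}=k(1-2/M)I$. Each entry of $QQ^{\mathsf T}$ has variance at most $k^2/M+2k\le3k$; the two terms come from equal and from distinct message indices. Hence w.h.p. $\|QQ^{\mathsf T}/k-I\|\le L^{-1/3}$.

Regard $W$ as its vector of coefficients, and put $\bar u=\ell^{-3}Q^{\mathsf T}W\in[-1,1]^Y$. Round the coordinates independently to signs with mean $\bar u$. Some outcome $u$ satisfies $|Q(u-\bar u)|\le\|Q\|_F\le\ell^2\sqrt k$. With $\lambda=6k/\ell^3$, this gives

$$|6Qu-\lambda W|\le\lambda\big(2\ell L^{-1/3}+\ell^5k^{-1/2}\big)=o(\lambda/\ell).$$

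In phase $e$, the terms of $\partial_i\Theta$ fall into three classes:

- Terms with one index in $X$ and one in $Y$ sum to $e\lambda\,\partial_iW+o(\lambda)$.
- Terms with both indices outside $X$ sum to a constant that does not depend on $e$. We cancel it with a linear $P_0$.
- The remaining terms total $O(\ell^3)=o(\lambda)$.

This proves the claim.

Now put $\lambda_1=L^{n+5}$ and $\lambda_2=L^{n+7}$, and apply Lemma 5 to

$$\begin{aligned}P={}&P_0+\lambda(q^++q^-)+\lambda\eta_1W_1\\&+\lambda_1\Big[(\eta_1+\eta_2)\sum_{i\in X}x_i-\eta_1\sum_{l\in Y}u_ly_l\Big]\\&+\lambda_2\Big[\eta_1\eta_2+\tfrac12\eta_1+(1+x_1)(\eta_1+\eta_2)\Big].\end{aligned}$$

The background never changes, and $h_i/\sqrt M$ is within 1 of $\partial_i(P+\Theta)$ for every $i\in G$. The first line of $P$, together with $\Theta$, has values and derivatives $o(\lambda_1)$. The second line has values and derivatives $o(\lambda_2)$.

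Consider a state in phase $e$ with $x_1=-1$. Since $\eta_1+\eta_2=0$, inequality (13) shows that $h_i/\sqrt M$ is within $\lambda/2+1$ of $2\lambda\,\partial_iq^e$ for $i\in X$. So $X$ is updated by $U^e$. The third line of $P$ exchanges $\eta_1$ and $\eta_2$, and the second sends $y$ to $-eu$. The new state is thus in phase $-e$.

Let $\iota(z)$ be the state in phase $+1$ that equals $[z]$ on $X$. Since $U^+$ sets $x_1=-1$, Lemma 4 gives $T^2(\iota(z))=\iota(\varphi(z))$ whenever $z_1=-1$. In the first of these two steps, $\eta_1$ changes sign and $H$ increases by $(1+o(1))\lambda_2\sqrt M$.

If $z_1=+1$, the first update gives $\eta_1=\eta_2=+1$. Every state with these clock values is sent to the state with $\eta_1=\eta_2=+1$, $x=+1$ on $X$, and $y=-u$. That state is therefore fixed.

Finally, $\iota(z)$ differs from $\xi^1$ in $|D|/2+o(N)=(\frac14+o(1))N$ places. ∎

### 3.6. Proof of Theorem 2

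Here the background itself serves as the clock.

It suffices to argue conditionally on $\xi^1$ and $\xi^2$ having even Hamming distance. Indeed, the conclusion is symmetric in the messages $2,\dots,M$. If it fails with conditional probability $o(1)$, then for every fixed $k$ it fails with probability at most $2^{-k}+k\cdot o(1)$.

Take $c=\gamma/7$, $\ell=7s^3$ and $L=2\ell$. Then $|D|$ is even. Let $G$ consist of $X$ and a twin copy of $X$, with values $x_i$ and $x_i'$. All messages with $\mu\ge3$ are free.

Consider a state $\tau$ that equals $+1$ on $E$, and let $\beta=\sum_{j\in G\cup D}\tau_j$. At $j\in G\cup D$, messages 1 and 2 contribute exactly

$$\psi(\beta-\tau_j),\qquad\text{where }\psi(t)=g(|E|+t)-g(|E|-t).\tag{14}$$

The function $\psi$ is odd and increasing on $[-3,3]$. Put $\Delta=\psi(1)\asymp N^{n-2}$. The load condition gives $S\ln N=O(\Delta)$ and $\Delta=O(LS)$.

Let $\lambda=4\kappa N^{(n-1)/2}$, with $\kappa$ from Lemma 2. Since $n\ge4$, we have $\lambda L=o(\Delta)$. Also $\lambda/S_2=4\kappa\sqrt{N/M}\le4\kappa L$. Define the quadratic polynomials

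$$P^e=\sum_{i\in X_{-e}}(x_i-x_i')\big(\lambda\,\partial_iq^e(x)-\Delta\big)-2\Delta\sum_{i\in X_e}(x_i-x_i')+\Delta x_1' .$$

Their coefficients are admissible targets in Lemma 2, with target zero for $|A|\ge3$. Let $\mathcal A_\sigma$ be the event in that lemma for $\Phi'=\Phi$.

Let $\nu$ be uniform on the vectors $\sigma$ with $\sum_j\sigma_j=0$. Condition (i) of Lemma 3 holds by Hoeffding's inequality for sampling without replacement. So w.h.p. some such $\sigma$ satisfies both $\mathcal A_\sigma$ and (4).

Two types of coupling are not covered by $\mathcal I$. Those of order $n$ are w.h.p. $O(\sqrt M\ln N)$. For $|A|=n-1$ we have $f_{n-1}(m)=n!\,m$, and hence

$$V_A^{\rm fr}(-\sigma)=2\,n!\sum_{\mu\in\Phi}\xi_A^\mu a_\mu-V_A^{\rm fr}(\sigma).$$

The sum on the right is w.h.p. at most $\sqrt{MN}\ln N\le N^{(n-2)/2}$ in absolute value. The errors of order two and higher therefore total at most $L^{O(1)}N^{(n-2)/2}$. It follows that, for every neuron $i\in G$ and every state of $G$,

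$$|h_i^{\rm fr}-\partial_iP^e|\le\lambda/2\qquad\text{when the background is }e\sigma.\tag{15}$$

Consider a state with background $e\sigma$, with $x=-1$ on $X_{-e}$, with $x_1=-1$, and with $x'=-x$. Then $\beta=0$. By (4), (14) and (15), the update acts as follows.

- The neurons in $E$ stay at $+1$.
- A neuron $j\in D$ has field $-e\sigma_j\Delta+o(\Delta)$, so the background becomes $-e\sigma$.
- For $i\in X_{-e}$, the field on $x_i$ is within $\lambda/2$ of $\lambda\,\partial_iq^e$. The field on $x_i'$ is within $\lambda/2$ of $-\lambda\,\partial_iq^e$, apart from an extra $\Delta$ when $i=1$.
- For $i\in X_e$, the field on $x_i$ is at most $-\Delta+O(\lambda L)<0$. The field on $x_i'$ is at least $\Delta-\lambda/2>0$.

Thus $x$ becomes $U^ex$, and $x'$ becomes $-U^ex$, except that $x_1'$ is always set to $+1$.

Let $\iota(z)$ have background $\sigma$, with $x=[z]$, $x_1'=+1$, and $x_i'=-x_i$ for $i\ne1$. If $z_1=-1$, the description above applies twice and gives $T^2(\iota(z))=\iota(\varphi(z))$. The first step changes the state.

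If $z_1=+1$, then $\beta=2$. Every $j\in D$ receives at least $\psi(1)=\Delta$ from (14). Hence $T(\iota(z))$ agrees with $\xi^1$ outside $G$.

It remains to check that w.h.p. all $2^L$ such states are sent to $\xi^1$. At any of them, message 1 contributes a positive field of order $N^{n-1}$ at every neuron. All other overlaps are w.h.p. $O(\sqrt N\ln N)$. As in (12), the other messages then contribute $O(L\sqrt M(\sqrt N\ln N)^{n-1})=o(N^{n-1})$, simultaneously for all these states and all neurons.

So $T^2(\iota(z))=\xi^1$, and $\xi^1$ is fixed. The distance of $\iota(z)$ from $\xi^1$ is $|D|/2+O(L)$. ∎

## 4. Consequences for multi-step retrieval

### 4.1. Cycles and retrieval times

**Corollary 1.** *Assume the hypotheses of Theorem 1 or Theorem 2, and put $r=\lfloor s/2\rfloor$. W.h.p. there are probes of both the following kinds at distance $(\frac14+o(1))N$ from $\xi^1$:*

1. *a probe on a cycle of $T$ of length at least $2^r-1$;*
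2. *a probe that reaches a fixed point, but only after at least $2^r$ updates.*

*Under the hypotheses of Theorem 2, this fixed point is $\xi^1$.*

*Proof.* Multiplication by a primitive element of $\mathbb F_{2^r}$, written in the basis of its powers, is a Boolean network of size $r$. Its nonzero states form a single cycle of length $2^r-1$. Add a node $z_1$ that is always false to obtain the first assertion.

The last coordinate of this register runs through a maximal-length sequence. A run of $r-1$ zeros occurs in it exactly once per period [8]. Detect this run with a chain of $r-1$ nodes. The first node records that the output was zero. Each later node is the conjunction of its predecessor with the condition that the output is zero. Let the last node be $z_1$.

Start just after the run, with the whole chain false. The network first halts after $2^r-1$ steps. So $T$ needs at least $2(2^r-1)-1\ge2^r$ updates to reach a fixed point. ∎

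For example, take a cubic network with $\lfloor N^{3/2}\rfloor$ random messages, far below capacity. It has cycles of length $2^{N^{\Omega(1)}}$. A quartic network with $\lfloor N/\ln^2N\rfloor$ random messages has probes whose successful retrieval takes $2^{N^{\Omega(1)}}$ steps. After enlarging $C$, the lengths in Corollary 1 are superpolynomial throughout the range of Theorem 1.

Synchronous updating is essential. If neurons are updated one at a time and keep their value at ties, each flip lowers the integer $H$. Only $O(MN^n)$ flips can then occur.

### 4.2. Predicting the outcome of recall

**Corollary 2.** *Consider either of the following problems, whose input is a message set and a probe.*

1. *For $n\ge3$ and $M=\lfloor N^a\rfloor$, with $a\in(n-2,n-1)$ rational, decide whether the orbit reaches a fixed point.*
2. *For $n\ge4$ and $M=\lfloor N^{n-3}/\lceil\log_2N\rceil^2\rfloor$, decide whether the orbit reaches $\xi^1$.*

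*Suppose a polynomial-time algorithm is correct on all probes for at least three quarters of the message sets, for all large $N$. Then $\mathrm{PSPACE}=\mathrm{PH}$, and the polynomial hierarchy collapses.*

*Proof.* Deciding whether a Boolean network halts from a given state $z^0$ is PSPACE-hard. The standard reduction feeds back into itself a layered, monotone, dual-rail circuit for one step of a space-bounded machine.

Given an instance, choose $N$ polynomially large, pad the network to size $s$, and draw a random message set. Consider the statement: there is an embedding $\iota$ through which $T$ simulates the network, and the algorithm accepts $\iota(z^0)$. In the second problem, require also that the simulation retrieves $\xi^1$.

An embedding has a short description, and the simulation conditions quantify universally over $z$. So this is a $\Sigma_2^p$ statement. With probability at least $3/4-o(1)$, it is true exactly when the instance halts. Hence $\mathrm{PSPACE}\subseteq\mathrm{BP}\cdot\Sigma_2^p$, and $\mathrm{BP}\cdot\Sigma_2^p\subseteq\Pi_3^p$ by [9]. ∎

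## 5. Related works

### 5.1. Recall in Hopfield networks and DAM networks

McEliece et al. [3] determined the one-step capacity of the Hopfield network. Demircigil et al. [4] proved the capacity bound of [2] for a closely related polynomial rule, and Bao, Zhang and Mao [5] treated noisy probes.

For multi-step recall, Komlós and Paturi [10] proved that below capacity the Hopfield network corrects any $0.024N$ errors in $O(\log\log N)$ synchronous steps. Burshtein [11] studied long-term attraction in higher-order networks. Mimura et al. [12] derived mean-field equations for finitely many synchronous DAM updates. Gaikwad [13] gave convergence guarantees for asynchronous updates under separation assumptions, and noted that cycles are an obstacle in the synchronous case.

These works describe probes that are random or lie in a region of guaranteed recall. Our results do not conflict with their capacity estimates. They describe what the same rule can do from other probes.

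### 5.2. Other related works

Complicated dynamics are well known when the network can be designed. Symmetric networks with very large weights have exponential transients [14] and simulate space-bounded machines [15]. Majority networks with suitable update schedules give PSPACE-complete prediction problems [16]. Designed asymmetric networks have many long cycles [17]. Clocks and layered threshold circuits, as in Lemma 4, belong to this tradition.

To our knowledge, universality has not been proved before for a Hebbian memory of random messages, where the weights, thresholds and schedule are all fixed. A result in a similar spirit, for a different model, is the universality of decoding in randomly initialized language models [18].

The majority states in Lemma 5 are the mixture states of Amit, Gutfreund and Sompolinsky [19]. We select their components by the greedy strategy from vector balancing [20]. Lemma B is an elementary case of the hypercontractivity theory of Ahlswede and Gács [21].

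## 6. Conclusion

For every fixed degree $n\ge3$, synchronous recall with random messages can carry out general computations of bounded size. This holds for all loads between $N^{n-2}(\ln N)^C$ and $N^{n-1}/(\ln N)^C$. For $n\ge4$ and loads slightly below $N^{n-3}$, membership in the basin of a stored message encodes the halting of such computations. In these ranges there is no analogue of the period-two theorem, and no polynomial number of updates suffices for every convergent probe.

Our probes are shown to exist, but we do not construct them efficiently. We make no claim about randomly corrupted probes or the rectified energy of [2]. We have not optimized the exponent $c$ or the distance $N/4$. It remains open whether Theorem 1 extends to the capacity threshold itself, and whether Theorem 2 extends to $n=3$ or to higher loads.

## Appendix A. A small-ball estimate

**Lemma A.** *Let $Y_1,\dots,Y_J$, with $J\ge2$, be independent centred random vectors. Suppose that $|Y_j|\le\kappa_0$ and $\operatorname{Cov}Y_j\succeq I$, where $\kappa_0\ge1$. If $|v|\le J/(2\kappa_0)$, then*

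$$\mathbb P\Big(\Big|\sum_jY_j-v\Big|\le24\kappa_0^5\Big)\ge\exp\big(-2|v|^2/J-10\kappa_0^2\log_2J\big).$$

*Proof.* Take the first $J_1=\lceil J/2\rceil$ vectors, and put $w=v/J_1$. Tilt the law of each by the density

$$1+\langle(\operatorname{Cov}Y_j)^{-1}w,\,Y_j\rangle .$$

This is nonnegative because $|w|\le1/\kappa_0$. Under the tilted law each vector has mean $w$. By Chebyshev's inequality, their sum is within $\kappa_0\sqrt{2J_1}$ of $v$ with tilted probability at least $1/2$.

The product density has second moment at most $(1+|w|^2)^{J_1}\le e^{2|v|^2/J}$. By the Cauchy–Schwarz inequality, the same event has original probability at least $\frac14e^{-2|v|^2/J}$.

On this event, the remaining target has length at most $2\kappa_0\sqrt{J'}$, where $J'=\lfloor J/2\rfloor$ vectors are unused. If $J'\ge16\kappa_0^4$, this length is at most $J'/(2\kappa_0)$. We may then repeat the argument, and it succeeds with probability at least $\frac14e^{-8\kappa_0^2}$.

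After at most $\log_2J$ rounds, fewer than $16\kappa_0^4$ vectors remain. Their sum has length at most $16\kappa_0^5$, and the remaining target has length at most $8\kappa_0^3$. Multiplying the probabilities of the rounds proves the lemma. ∎

## Appendix B. A correlation inequality

**Lemma B.** *Let $(X_\mu,X'_\mu)$ be finitely many independent pairs of finitely valued random variables. Suppose each pair has a density in $[1-\varepsilon,1+\varepsilon]$ relative to the product of its marginals, where $0<\varepsilon<1$. Then, for all sets $A$ and $A'$,*

$$\mathbb P(X\in A,\ X'\in A')\le\big(\mathbb P(X\in A)\,\mathbb P(X'\in A')\big)^{1-\varepsilon}.$$

*Proof.* Consider one pair, with density $\rho$. Let $f,f'\ge0$ have mean one, and write $\operatorname{Ent}f=\mathbb Ef\ln f$. Integration against the product of the marginals gives

$$\mathbb Ef(X)f'(X')=1+\int(f-1)(f'-1)(\rho-1)\le1+\varepsilon\|f-1\|_1\|f'-1\|_1 .$$

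By Pinsker's inequality, $\|f-1\|_1^2\le2\operatorname{Ent}f$. So the right side is at most $\exp(\varepsilon\operatorname{Ent}f+\varepsilon\operatorname{Ent}f')$.

For $p=1/(1-\varepsilon)$, Jensen's inequality gives $\ln\|f\|_p\ge\varepsilon\operatorname{Ent}f$. By homogeneity,

$$\mathbb Ef(X)f'(X')\le\|f\|_p\|f'\|_p$$

for all nonnegative $f,f'$.

This extends to independent pairs by induction. Condition on one pair and apply the inequality to the others, then apply it to the resulting partial norms. Taking indicator functions proves the lemma. ∎
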